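# Sharp Tail Thresholds for Disentangling Noisy Data with Structured Nonlinear ICA

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured nonlinear ICA (SNICA) is known to be identifiable under additive noise of unknown distribution when the noise-free data have tails of order $\exp(-r^\gamma)$ with $\gamma>3/2$. We ask whether the number $3/2$ belongs to the problem or only to its proof, and show that it belongs to the problem. We construct a smooth stationary SNICA model with one hidden Markov component, one white component, and tails $\exp(-cr^{3/2})$. It is identifiable without noise and meets every other condition of the denoising theorem, yet it produces the same noisy data as a model with different independent components. This is the first of a sequence of thresholds: the $k$-th cumulant of the noise ceases to be identifiable exactly at the exponent $k/(k-1)$. We also extend the positive theory. It is enough that either the signal or the noise is lighter than the threshold, provided the signals have lighter than Poisson tails. This proviso is sharp too.

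## 1 Introduction

Nonlinear independent component analysis (ICA) seeks the independent features from which data were generated. For i.i.d. data the solution is not unique (Hyvärinen and Pajunen, 1999), but temporal dependence can make it so (Hyvärinen and Morioka, 2017). Hälvä et al. (2021) showed that dependence also separates the signal from additive noise of completely unknown distribution. Their SNICA framework thus recovers the features in two steps: denoising, then demixing.

The denoising step, however, needs signal tails of order $\exp(-r^\gamma)$ with $\gamma>3/2$. This matters in ICA, where sources are typically super-Gaussian. The exponent enters through Hadamard's factorization theorem, where it keeps a certain polynomial quadratic. One might expect it to be an artefact. Marcinkiewicz's theorem forbids cubic cumulant generating functions, and for repeated measurements any exponent above $1$ suffices (Capitao-Miniconi et al., 2024).

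In this paper we show that $3/2$ is the true threshold. Our first contribution is a SNICA model, exactly at the threshold, whose noisy observations cannot be told apart from those of its mirror image. The two models have different independent components, so both denoising and disentanglement fail.

Second, we determine what is lost as the tails get heavier. Skewness can pass between noise and signal at exponent $3/2$, kurtosis at $4/3$, and so on. Every polynomial of the permitted degree occurs as an ambiguity.

Third, we show that these failures need both signals and both noises to be heavy. If, for instance, the true noise is Gaussian, then any signal exponent above $1$ is allowed, although the competing noise remains arbitrary. The same range is allowed for arbitrary noise if no projection of the signals has an entire density.

## 2 Background

In SNICA one observes
$$x_t=z_t+\varepsilon_t,\qquad z_t=f(s_t),\qquad t\in\mathbb T. \tag{1}$$
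Here $\mathbb T$ is a discrete index set and $f$ maps $N$ components injectively into $\mathbb R^M$. The component processes $s^{(1)},\dots,s^{(N)}$ are independent, and the law of $s_t$ does not depend on $t$. The $\varepsilon_t$ are i.i.d. and independent of the signal.

Write $L_\xi(w)=\mathbb E e^{w\cdot\xi}$ for the Laplace transform of a random vector $\xi$, and $\Phi_\xi$ for its characteristic function. Hälvä et al. (2021) use three conditions.

- **(A1$_\rho$)** $\log L_{z_t}(w)\le C(1+|w|^\rho)$ for all $w\in\mathbb R^M$.
- **(A2)** For some $t_1\ne t_2$ and every $w\in\mathbb C^M$, the variable $\mathbb E[e^{w\cdot z_{t_2}}\mid z_{t_1}]$ is not almost surely zero.
- **(A3)** No projection $\eta\cdot z_t$ is distributed as the sum of a non-degenerate Gaussian and an independent variable.

For $\rho>1$, (A1$_\rho$) says that $\mathbb P(|z_t|>r)=O(\exp(-cr^{\rho/(\rho-1)}))$ for some $c>0$. By uniqueness of Fourier transforms, (A2) says that $L_{(z_{t_1},z_{t_2})}(\cdot,w)$ is never the zero function.

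Their Theorem 1 states that, among signals satisfying (A2), (A3) and (A1$_\rho$) with $\rho<3$, the law of the observations determines the laws of signal and noise up to translation. Their Theorem 2 then recovers $f^{-1}$ up to permutation and coordinate-wise maps. It assumes smoothness, uniform dependence of each component (B1), and non-quasi-Gaussianity (B2).

## 3 Definition of confusable models and tail classes

For the denoising step, a *model* is a signal $(z_t)$ with a common marginal law, together with independent i.i.d. noise. Two models $(z,\varepsilon)$ and $(\tilde z,\tilde\varepsilon)$ are *confusable* if their observation processes have the same law. They *differ by* $Q$, where $Q(0)=0$, if for all distinct $t_1,\dots,t_m$,
$$L_{(\tilde z_{t_1},\dots,\tilde z_{t_m})}(w_1,\dots,w_m)=L_{(z_{t_1},\dots,z_{t_m})}(w_1,\dots,w_m)\prod_{j=1}^m e^{Q(w_j)},\qquad \Phi_{\varepsilon_t}(u)=\Phi_{\tilde\varepsilon_t}(u)\,e^{Q(iu)}. \tag{2}$$
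In other words, the cumulants listed in $Q$ have moved from the noise to the signal. A linear $Q$ is a translation.

We use two tail classes. A random vector $\xi$ is

- *$k$-light*, for an integer $k\ge3$, if $\mathbb P(|\xi|>r)=O(\exp(-cr^{k/(k-1)}))$ for **every** $c>0$;
- *sub-Poisson* if $\mathbb P(|\xi|>r)=O(\exp(-cr\log r))$ for **every** $c>0$.

Condition (A1$_\rho$) implies that $z_t$ is $k$-light for all $k>\rho$. Every $k$-light vector is sub-Poisson.

## 4 Identifiability

We first give sufficient conditions, and then show that they are sharp for the noise and for the mixing function. Proofs are in the Appendix.

### 4.1 Identifiability with heavier tails

**Theorem 1.** *Consider two confusable models whose signals are sub-Poisson and satisfy (A2). Assume that at least one of $z_t,\tilde z_t,\varepsilon_t,\tilde\varepsilon_t$ is $k$-light. Then the models differ by a real polynomial of degree less than $k$. If $k=3$ and both signals satisfy (A3), the models agree up to translation.*

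The denoising theorem of Hälvä et al. (2021) is a special case. The value of $k$ becomes irrelevant if (A3) is strengthened as follows.

- **(A3′)** No projection $\eta\cdot z_t$ has a density that extends to an entire function.

**Theorem 2.** *Consider two confusable models whose signals are sub-Poisson and satisfy (A2) and (A3′). If one of $z_t,\tilde z_t,\varepsilon_t,\tilde\varepsilon_t$ is $k$-light for some $k$, the models agree up to translation.*

### 4.2 Loss of the noise distribution

The next result is the converse of Theorem 1.

**Theorem 3.** *Let $k\ge3$, and let $Q$ be any real polynomial on $\mathbb R^M$ of degree at most $k$ with $Q(0)=0$. There are two confusable models that differ by $Q$, whose signals are stationary finite-state hidden Markov processes satisfying (A1$_k$) and (A2).*

Hence the $k$-th cumulants are identifiable when the tail bound $\exp(-cr^{k/(k-1)})$ holds for every $c$. They can differ by any amount when it holds only for some $c$.

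### 4.3 Loss of the mixing function

Theorem 3 does not provide (A3), and it says nothing about $f$. To address both points we use the following class.

- **(B0)** $M=N=2$, and $f$ is a homeomorphism from a product of intervals onto a closed set. The component $s^{(2)}$ is i.i.d. with a positive density. The pair $(s^{(1)}_{t_1},s^{(1)}_{t_2})$ has a positive density. The conditional law of $s^{(1)}_{t_2}$ given $s^{(1)}_{t_1}=s$ is a weakly continuous, injective function of $s$.

Without noise, this class is identifiable by an elementary argument.

**Proposition 1.** *Under (B0), the law of $(z_{t_1},z_{t_2})$ determines $f^{-1}$ up to coordinate-wise transformations.*

By Theorem 1, $f$ is therefore identifiable from noisy data under (B0), (A2), (A3) and 3-light tails. Our main result shows that the tail condition cannot be relaxed. Let $J(v,y)=(-v,y)$.

**Theorem 4.** *There is a stationary SNICA model on $\mathbb T=\mathbb Z$, with $f$ a $C^\infty$ diffeomorphism, such that:*

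1. *both $f(s_t)$ and $Jf(s_t)$ satisfy (A1$_3$), (A2), (A3) and (B0);*
2. *the processes $f(s_t)+\varepsilon_t$ and $Jf(s_t)+J\varepsilon_t$ have the same law;*
3. *$J\circ f$ cannot be obtained from $f$ by a translation, a permutation of the components and coordinate-wise transformations.*

The mechanism is convolution with an Airy function, whose Laplace transform is $e^{2w^3}$ and whose decaying tail has exponent $3/2$. This kernel changes sign, so it is not a noise distribution. Nevertheless, we find positive densities that it maps to their own mirror images. Applying it to the signal and removing it from the noise reflects both and leaves the data unchanged.

### 4.4 Applications to SNICA

**Light noise.** Gaussian noise and bounded noise are 3-light. For such noise, Theorem 1 covers signal tails $\exp(-r^\gamma)$ for every $\gamma>1$. This includes the tails of Lipschitz mixtures of generalized Gaussian sources with shape parameter in $(1,3/2]$. The analyst need not know that the noise is light, since the competing noise is unrestricted.

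**Assumption (A3′)** holds if every projection of the range of $f$ misses an interval, because an entire density cannot vanish on one. Hälvä et al. (2021) verify (A3) for compact ranges and for ranges inside a half-cylinder. Both cases satisfy (A3′), so for these models any finite $\rho$ is allowed.

**The sub-Poisson assumption** is also sharp. Let $(z_t)$ be a stationary Markov chain on $\{0,1\}$ that is not i.i.d., and let the $\varepsilon_t$ be Poisson. The models $(z,\varepsilon)$ and $(z+\varepsilon,0)$ are confusable and differ by a multiple of $e^w-1$. Both signals satisfy (A2) and (A3′), and $z_t$ is bounded. The second signal has tails $O(\exp(-cr\log r))$ for all $c<1$.

## 5 Related work

Khemakhem et al. (2020) treat nonlinear ICA with known noise. Identification of unknown noise through (A2) is due to Gassiat et al. (2020, 2022), who assume $\rho<2$. Capitao-Miniconi et al. (2023) obtain rates for support estimation in that range. Hälvä et al. (2021) reach $\rho<3$, and Hälvä et al. (2024) adopt the same assumptions for spatial data. The first step of our proof of Theorem 1 comes from this line of work.

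Capitao-Miniconi et al. (2024) allow every finite $\rho$ when the same signal is measured twice. Theorem 3 shows that this does not extend to general dependence. Methods based on Hu and Schennach (2008), such as Zheng et al. (2025), avoid tail conditions by assuming conditional independence and injectivity properties that SNICA does not impose.

Our Lemma 1 is a variant of theorems of Marcinkiewicz (1939) and Ostrovskii (1962), and we claim no novelty for it. Its reflection argument is adapted from Eremenko and Fryntov (2021), who build on Michelen and Sahasrabudhe (2019).

The constructions also have classical relatives. Ruzsa and Székely (1983) write signed functions as convolution quotients of nonnegative ones. Kamynin and Ostrovskii (1982) and Gol'dberg and Ostrovskii (1982) study the possible zeros and growth of entire characteristic functions. We prove positivity of high powers by the saddle-point method (Daniels, 1954); see De Angelis (1994) for the polynomial analogue. The white component in Theorem 4 comes from the Darmois construction (Hyvärinen and Pajunen, 1999). We know of no earlier statement of Theorem 3 or 4.

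**Limitations.** The white component in Theorem 4 violates (B1), which is why we prove noise-free identifiability separately. We do not know whether $f$ can be lost at $\rho=3$ when all components satisfy (B1) and (B2). The thresholds are worst-case statements, and Theorem 2 shows that counterexamples must be very smooth. Our positive results do not cover Laplace or Student tails, and we do not study estimation.

## 6 Conclusion

The exponent $3/2$ in the theory of SNICA marks the point at which skewness can pass undetected between noise and signal, and this can change the independent components. Higher cumulants follow at the exponents $k/(k-1)$. A single light-tailed law rules out all these ambiguities, up to a second sharp threshold at Poisson tails.

## A Appendix

For a scalar $w=a+ib$ we write $\langle w\rangle=1+|w|$. The positive constants $c,C$ may change from line to line. An entire function has *type zero* if it is $O(e^{\epsilon|w|})$ for every $\epsilon>0$.

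We use two facts about an entire Laplace transform $\Lambda$ of a probability law on $\mathbb R$. First, $|\Lambda(a+ib)|\le\Lambda(a)$. Second, by Jensen's formula the mean of $\log|\Lambda|$ on $|w|=r$ is nonnegative. Hence the mean of $\bigl|\log|\Lambda|\bigr|$ is at most $2\log\max_{|w|=r}|\Lambda|$.

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $q$ be entire, of type zero and real on $\mathbb R$. Suppose that $\Lambda$ and $\Lambda e^q$ are entire Laplace transforms of probability laws, and that $\log\max_{|w|=r}|\Lambda|=o(r^k)$ with $k\ge3$. Then $q$ is a polynomial of degree less than $k$.*

*Proof.* The first fact, applied to $\Lambda e^q$, gives
$$\operatorname{Re}q(w)-q(a)\le\log\Lambda(a)-\log|\Lambda(w)|. \tag{3}$$

We average this inequality to remove the singularities at the zeros of $\Lambda$. Put $R=2\langle w\rangle$. There are $O(R^k)$ zeros $\zeta_j$ in the disc of radius $R$. For $t\in[0,1]$, the Poisson–Jensen formula gives
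$$\log|\Lambda(w+t)|\ge-CR^k-\sum_j\log\frac{2R}{|w+t-\zeta_j|}.$$
Each summand has integral at most $\log(2R)+2$ over $t$. So the harmonic function $u(w)=\int_0^1\operatorname{Re}q(w+t)\,dt$ satisfies $u(w)-u(a)\le C\langle w\rangle^{k+1}$.

Fix $w_0=a_0+ib_0$ with $b_0>0$. On the strip $0\le y\le b_0$, consider the harmonic function
$$u(a+i(b_0+y))-u(a+i(b_0-y))-K\langle w_0\rangle^{k+1}\cosh\frac{a-a_0}{b_0}\,\sin\frac y{b_0}.$$
It vanishes for $y=0$. Since $\langle a+2ib_0\rangle\le3\langle w_0\rangle(1+|a-a_0|/b_0)$, it is nonpositive for $y=b_0$ when $K$ is large, independently of $w_0$. It is bounded above by $O(e^{\epsilon|a|})$ for every $\epsilon>0$. By the Phragmén–Lindelöf principle it is nonpositive on the whole strip.

Differentiating in $y$ at $(a_0,0)$ gives $2b_0\,\partial_bu(w_0)\le K\langle w_0\rangle^{k+1}$. Now $\partial_bu=-\operatorname{Im}\Delta$, where $\Delta(w)=q(w+1)-q(w)=\sum c_jw^j$ has real coefficients. For $r\ge1$, the function $g_r(\theta)=\sin\theta\,\operatorname{Im}\Delta(re^{i\theta})$ is therefore at least $-Cr^k$ on $[0,\pi]$. Its integral is $\pi c_1r/2$, so $\int_0^\pi|g_r|=O(r^k)$. Using $|\sin j\theta|\le j\sin\theta$,
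$$|c_j|r^j=\frac2\pi\left|\int_0^\pi\operatorname{Im}\Delta(re^{i\theta})\sin j\theta\,d\theta\right|\le j\int_0^\pi|g_r|.$$
Thus $\Delta$ is a polynomial, and $q$ is a polynomial plus a periodic function of type zero. Such a function is constant, as one sees by shifting the contour in its Fourier coefficients.

Suppose that $q$ has degree $d\ge k$ and leading coefficient $\kappa$. There is an arc on which $\kappa(\cos d\theta-\cos^d\theta)\ge c>0$: take small $\theta>0$ if $\kappa<0$, and $\theta$ near $2\pi/d$ if $\kappa>0$. By (3), $\log|\Lambda(re^{i\theta})|\le-cr^d$ on this arc for large $r$. Elsewhere it is at most $o(r^k)$. Its mean is then negative, contradicting Jensen's formula. ∎

We turn to the theorem. Let $L,\tilde L$ be the transforms of $z_t,\tilde z_t$. Let $L_2,\tilde L_2$ be those of the pairs at $(t_1,t_2)$, the indices given by (A2) for $z$. All four are entire. Eliminating the noise from the characteristic functions near $0$ and continuing analytically gives
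$$L_2(w',w)\tilde L(w')\tilde L(w)=\tilde L_2(w',w)L(w')L(w).$$
For any $w_0$, (A2) provides $w'$ with $L_2(w',w_0)\tilde L(w')\neq0$. So $\tilde L/L$ is holomorphic near $w_0$. By symmetry the same holds for $L/\tilde L$. Hence $\tilde L=Le^Q$, where $Q$ is entire, real on $\mathbb R^M$, and zero at $0$.

The second identity in (2) follows because $L(iu)\ne0$ on a dense set. The first then holds for small imaginary arguments, and everywhere by continuation.

Fix $\eta\in\mathbb R^M$ and put $q(\zeta)=Q(\zeta\eta)$. The sub-Poisson condition gives $\log\mathbb Ee^{r|z_t|}=O(e^{\epsilon r})$ for every $\epsilon>0$, and likewise for $\tilde z_t$. By the second fact, the mean of $|\operatorname{Re}q|$ on $|\zeta|=r$ is $O(e^{\epsilon r})$ for every $\epsilon>0$. Twice this mean bounds $|q_j|r^j$ for each Taylor coefficient $q_j$. So $q$ has type zero.

A $k$-light vector $\xi$ satisfies $\log\mathbb Ee^{r|\xi|}=o(r^k)$. If one of the signals is $k$-light, Lemma 1 applies to $q$ or $-q$ and the projected signals.

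If one of the noises is $k$-light, then by (2) the projection of the other has an entire characteristic function. Such a law has all exponential moments (Lukacs, 1970, Theorem 7.1.1). Lemma 1 then applies to the projected noises.

In either case $\deg q<k$ for every $\eta$, so $Q$ is a polynomial of degree less than $k$. Finally, let $k=3$. If some $q$ had a nonzero quadratic term, then $\eta\cdot\tilde z_t$ or $\eta\cdot z_t$ would have a Gaussian component, depending on its sign. Under (A3), $Q$ is therefore linear. ∎

### A.2 Proof of Theorem 2

By Theorem 1 the models differ by a polynomial $Q$. Suppose that $q(\zeta)=Q(\zeta\eta)$ has degree at least $2$ for some $\eta$. A harmonic function of $a$ alone is affine, so for some $a$ the even polynomial $b\mapsto\operatorname{Re}q(a+ib)$ is not constant. After exchanging the models if necessary, it tends to $-\infty$. Then
$$|\tilde L((a+ib)\eta)|\le L(a\eta)\,e^{\operatorname{Re}q(a+ib)}\le Ce^{-cb^2}.$$
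By Fourier inversion, the law of $\eta\cdot\tilde z_t$ weighted by $e^{av}$ has an entire density in $v$. So does the law itself, contradicting (A3′). ∎

### A.3 Proof of Theorem 3

We first build an entire function that decreases strictly away from the real axis. Its high powers can absorb any polynomial factor $e^q$ of degree at most $k$.

**Lemma 2.** *For each integer $k\ge3$ there are $\delta>0$ and an even entire function $F$, positive on $\mathbb R$ with $F(0)=1$, such that*
$$|F(a+ib)|\le F(a)\exp\bigl(-cb^2\langle w\rangle^{k-2}\bigr)\quad\text{for all }w. \tag{4}$$
*On $\Omega_\delta=\{|b|<\delta\langle a\rangle\}$ one has $F=e^V$, with $V$ holomorphic, real on $\mathbb R$, and $|V(w)|\le C\langle a\rangle^k$.*

*Proof. Step 1: decay in the imaginary direction.* Put $\ell=4k+2$, $\mu(r)=\min(r^2,r^\ell)$ and
$$\varphi(w)=e^{w^2}\sum_{j=0}^{2k}\frac{(-w^2)^j}{j!},\qquad\text{so that}\qquad\varphi'(w)=\frac{2w^{\ell-1}e^{w^2}}{(2k)!}.$$
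Then $\varphi\ge1$ on $\mathbb R$, $0<\varphi(ib)<1$ for $b\ne0$, and $\varphi$ has finitely many zeros.

On a narrow double sector around the imaginary axis, $\log|\varphi(w)|\le-c\mu(b)$. Near $0$ this follows from $\log\varphi(w)\sim w^\ell/(2k+1)!$ and $i^\ell=-1$. Near infinity it follows from the factor $e^{w^2}$, and in between from continuity. Off this sector, both $\log|\varphi(w)|$ and $\mu(b)$ are at most $C\mu(a)$. Hence $\log|\varphi(w)|\le C\mu(a)-c\mu(b)$ everywhere.

Let $\Psi(w)=\prod_{n\ge1}\varphi(n^{-1/k}w)$. Since $2<k<\ell$, the product converges, and $r^k-1\le\sum_n\mu(n^{-1/k}r)\le Cr^k$ for $r\ge0$. Thus $\Psi\ge1$ on $\mathbb R$ and
$$\log|\Psi(w)|\le C+C|a|^k-c|b|^k. \tag{5}$$
Choose $\delta$ with $2\delta<\tan(\pi/4k)$ such that $\varphi$ has no zeros in $|b|\le2\delta|a|$. In that sector $|\log\varphi(w)|\le C\mu(|w|)$, so $|\log\Psi(w)|\le C|w|^k$.

*Step 2: convexity in the real direction.* Let $E(w)=\sum_{j\ge0}w^{2j}/\Gamma(1+2j/k)$. For $\theta=\arg w$, the standard Mittag-Leffler asymptotics (Podlubny, 1999, Theorems 1.3–1.4) give
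$$E(w)=\tfrac k2e^{w^k}+O(1)\ \text{ if }|\theta|\le\tfrac\pi{2k},\qquad E(w)=O(1)\ \text{ if }\tfrac\pi{2k}\le|\theta|\le\tfrac\pi2.$$
Set $F=E^\nu\,\Psi\,e^{Kw^2}$, with a large integer $\nu$ and then a large $K>0$. By symmetry it suffices to check (4) for $a,b\ge0$.

Suppose first that $b\le\delta a$ and $a$ is large. In the sector $|b|\le2\delta a$ we have $\log E=w^k+O(1)$. Cauchy's estimates give $\operatorname{Re}(\log F)''(w)\ge(\nu-C)a^{k-2}$. For large $\nu$, (4) follows from
$$\log|F(a+ib)|-\log F(a)=-\int_0^b(b-y)\operatorname{Re}(\log F)''(a+iy)\,dy.$$

Suppose next that $b\ge\delta a$. The ratio $\cos k\theta/\cos^k\theta$ decreases strictly from $1$ on $[0,\pi/2k]$, so $\log|E(w)/E(a)|\le C-ca^k$. Together with (5), this gives
$$\log|F(w)/F(a)|\le C(\nu+1)-(c\nu-C)a^k-cb^k.$$
Fix $\nu$ large. Then (4) holds outside a bounded set that does not depend on $K$.

On this bounded set, $|E^\nu\Psi|^2(a+ib)/(E^\nu\Psi)^2(a)$ is smooth, even in $b$, and equal to $1$ at $b=0$. It is therefore at most $e^{Cb^2}$, and a large $K$ gives (4). The claims about $V$ follow from the sector bounds and positivity on $\mathbb R$, after decreasing $\delta$. ∎

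Call an entire function $R$ *admissible* if it is real on $\mathbb R$ and is $O(e^{-cb^2})$ on each vertical strip. Its inverse transform
$$\check R(v)=\frac1{2\pi}\int R(a+ib)\,e^{-(a+ib)v}\,db \tag{6}$$
does not depend on $a$. It is real and smooth, decays faster than any exponential, and has Laplace transform $R$.

**Lemma 3.** *Let $F$ be as in Lemma 2, and let $q$ be a real polynomial of degree at most $k$ with $q(0)=0$. For all large $n$, the function $G=F^ne^q$ is admissible, and $W=\log G$ satisfies, for all real $a$,*
$$cn\langle a\rangle^{k-2}\le W''(a)\le Cn\langle a\rangle^{k-2},\qquad \check G(W'(a))\ge\frac{G(a)\,e^{-aW'(a)}}{4\sqrt{W''(a)}}. \tag{7}$$
*The constants do not depend on $n$. In particular, $\check G$ is a positive probability density.*

*Proof.* Letting $b\to0$ in (4) gives $V''(a)\ge c\langle a\rangle^{k-2}$. Cauchy's estimates give $|V^{(j)}|\le C\langle a\rangle^{k-j}$ on $\Omega_{\delta/2}$ for $j=2,3$. The polynomial $q$ obeys the same upper bounds, and $|\operatorname{Re}q(w)-q(a)|\le Cb^2\langle w\rangle^{k-2}$ everywhere. For large $n$ we obtain the bounds on $W''$, and
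$$|G(a+ib)|\le G(a)\exp\bigl(-cnb^2\langle a\rangle^{k-2}\bigr). \tag{8}$$

Put $\sigma^2=W''(a)$. By (6),
$$\frac{\sigma\,e^{aW'(a)}\,\check G(W'(a))}{G(a)}=\frac1{2\pi}\int\frac{G(a+iy/\sigma)}{G(a)}\,e^{-iyW'(a)/\sigma}\,dy.$$
By (8), the integrand is bounded by $e^{-cy^2}$, uniformly in $a$ and $n$. For bounded $y$ and large $n$, the point $a+iy/\sigma$ lies in $\Omega_{\delta/2}$. Taylor's formula then shows that the integrand is $\exp(-y^2/2+O(|y|^3/\sqrt n))$, uniformly in $a$.

The right side therefore tends to $(2\pi)^{-1/2}>1/4$, uniformly in $a$. The last claim follows because $W'$ maps $\mathbb R$ onto $\mathbb R$ and $G(0)=1$. ∎

We now prove the theorem for $M=1$, with $Q=q$. The zeros of $F$ are countable and nonzero, so we can choose $\lambda>1$ such that $F(w)$ and $F(\lambda w)$ have no common zero. Both functions have the properties in Lemma 2. Put $G_0(w)=F(w)^n$ and $G_1(w)=F(\lambda w)^n$. For large $n$, the functions $G_0,G_1,G_0e^q,G_1e^q$ are transforms of probability densities and satisfy the bound in (A1$_k$).

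Let $(u_t)$ be a stationary chain on $\{0,1\}$ that keeps its state with probability $3/4$. The first model has emission transforms $G_u$ and noise transform $G_0e^q$. The second has emission transforms $G_ue^q$ and noise transform $G_0$. In both, the observations are independent given the chain, with transforms $G_uG_0e^q$. So the models are confusable and differ by $q$.

In the first model, $\mathbb E[e^{wz_{t+1}}\mid z_t]=(1-Y)G_0(w)+YG_1(w)$, where $Y=\mathbb P(u_{t+1}=1\mid z_t)$ is not constant. This can vanish almost surely only at a common zero of $G_0$ and $G_1$, so (A2) holds. The same argument applies to the second model.

For general $M$, powers of linear forms span the polynomials. Write $Q(w)=\sum_jq_j(e_j\cdot w)$ with $e_j\ne0$, $\deg q_j\le k$ and $q_j(0)=0$. Take independent scalar models for the $q_j$, and set $z_t=\sum_je_jz_t^{(j)}$, and likewise for $\tilde z,\varepsilon,\tilde\varepsilon$. The resulting models are confusable, satisfy (A1$_k$), and differ by $Q$. For fixed $w$, each pair transform is a product of nonzero entire functions of its first argument, which gives (A2). ∎

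### A.4 Proof of Theorem 4

Take $F$ from Lemma 2 with $k=3$. We work with transforms satisfying
$$R(-w)=e^{2w^3}R(w). \tag{9}$$
The function $F^ne^{-w^3}$ is one of them. To ensure (A3), we add oscillations of increasing frequency far out in the tail of its density.

**Lemma 4.** *There is a smooth positive probability density $p$, with transform $A$, such that:*

1. *$A$ satisfies (9), and $\log A(a)\le C\langle a\rangle^3$;*
2. *$|A(a_j+ia_j)|\ge\frac12e^{-a_j}A(a_j)$ for $a_j=2^j$ and all large $j$;*
3. *for $\lambda\in[1,2]$ and $\gamma\in\mathbb R$, the function $D(w)=F(\lambda w)\cosh(\gamma w)e^{-w^3}$ is admissible, and $\check D/p\to0$ at $\pm\infty$.*

*Proof.* Let $G=F^ne^{-w^3}$ and $W=\log G$. Unless marked otherwise, constants do not depend on $n$. By (6) and (7), every admissible $R$ satisfies
$$\frac{|\check R(v)|}{\check G(v)}\le C_n\langle a\rangle\int\frac{|R(a+ib)|}{G(a)}\,db\qquad\text{at }v=W'(a). \tag{10}$$
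Since $W''(a)\ge cn|a|$, and by Lemma 2, for all real $a_0,t,y$ we have
$$W(a_0+t)\ge W(a_0)+W'(a_0)t+cn|t|^3,\qquad|F(t+iy)|\le e^{C\langle t\rangle^3-cy^2-c|y|^3}. \tag{11}$$

With $w_j^\pm=a_j\pm ia_j$, define
$$R_j(w)=e^{-a_j}G(a_j)\sum_\pm e^{W'(a_j)(w-w_j^\pm)}F(w-w_j^\pm),\qquad R_j^*(w)=e^{-2w^3}R_j(-w).$$
Both are real on $\mathbb R$, and their sum satisfies (9). We claim that, for large $n$,
$$\frac{|R_j(w)|}{G(a)}+\frac{|R_j^*(-w)|}{G(-a)}\le Ce^{-a_j-|a-a_j|^3}\sum_\pm e^{-c(b\mp a_j)^2}. \tag{12}$$

To see this, put $t=a-a_j$ and $y=b\mp a_j$. By (11), the corresponding term of $R_j(w)/G(a)$ has modulus at most
$$\exp\bigl(-a_j-cn|t|^3+C\langle t\rangle^3-cy^2-c|y|^3\bigr).$$
The second ratio in (12) equals the first multiplied by $e^{-6ab^2}$. This factor is at most $1$ for $a\ge0$. For $a<0$ we have $|a|\le|t|$ and $|b|\le|y|+|t|$, so $-6ab^2\le C_\epsilon|t|^3+\epsilon|y|^3$ for any $\epsilon>0$. Choosing $\epsilon$ small and then $n$ large proves (12).

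By (10) and (12), $|\check R_j|+|\check R_j^*|\le C_na_je^{-a_j}\check G$. Choose $j_0$ such that these coefficients sum to at most $1/2$ over $j\ge j_0$, and put
$$A_0=G+\sum_{j\ge j_0}(R_j+R_j^*).$$
This function is admissible by (12), and $\frac12\check G\le\check A_0\le\frac32\check G$. Let $A=A_0/A_0(0)$ and $p=\check A$. Property 1 follows.

At $w=w_j^+$, one term of $R_j$ equals $e^{-a_j}G(a_j)$. All other terms of $A_0$ add up to $O(e^{-ca_j^2})G(a_j)$. For $G$ this follows from (8), and for the other term of $R_j$ from (11) with $y=2a_j$. For $R_i$ with $i\ne j$, use (12) and $|a_j-a_i|\ge a_j/2$. For the $R_i^*$, use (12) at $-w_j^+$. Since $A_0(a_j)\le\frac32G(a_j)$, property 2 follows.

Finally, (11) and Young's inequality give $|D(w)|\le\exp(C\langle a\rangle^3+|\gamma a|-cb^2)$, uniformly in $\lambda\in[1,2]$. Also $G(a)\ge e^{cn|a|^3}$, because $W(0)=W'(0)=0$. For large $n$, property 3 follows from (10). ∎

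**Two functions without a common symmetry.** Choose $\lambda\in[1,2]$ such that $F(\lambda w)$ and $A(w)$ have no common zero. Put
$$D_1(w)=F(\lambda w)e^{-w^3},\qquad D_2(w)=D_1(w)\cosh(\gamma w),\qquad r_j=\check D_j/p.$$
Both $D_j$ satisfy (9). The $r_j$ are smooth and tend to zero at infinity. Since $r_1\neq0$, it has at most one centre of symmetry $v_0$. Put $v_0=0$ if it has none.

Suppose that $r_2$ were symmetric about $v_0$ for every $\gamma$. Then
$$\check D_2(v_0+v)\,p(v_0-v)=\check D_2(v_0-v)\,p(v_0+v).$$
Now $\check D_2(v)=\frac12[\check D_1(v+\gamma)+\check D_1(v-\gamma)]$ has integral $1$ over $\gamma\in\mathbb R$. Integrating would show that $p$ is symmetric about $v_0$. This is impossible, since its third cumulant is $-6$ by (9).

The symmetry therefore fails on a nonempty open set of $\gamma$. Choose $\gamma$ in this set such that $\cosh(\gamma w)$ and $A(w)$ have no common zero. Then $r_1$ and $r_2$ have no common centre of symmetry, and neither $D_j$ shares a zero with $A$.

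**The signal.** For a function $\chi$ on $[-1,1]$, write $\hat\chi(w)=\int_{-1}^1\chi(y)e^{wy}dy$. Take disjoint closed intervals $I_1,I_2,I_3\subset(-1,1)$ and nonzero smooth functions $\beta_j\ge0$ supported in their interiors. Shrinking the support of $\beta_j$ by a dilation rescales the zeros of $\hat\beta_j$. We may therefore assume that $\hat\beta_1,\hat\beta_2$ have no common zero, and that $\hat\beta_3,\hat1$ have none.

On the strip $\mathbb R\times[-1,1]$ define
$$\omega(v,y)=\tfrac12p(v),\qquad\alpha(v,y)=y+\tau\bigl[\beta_1(y)r_1(v)+\beta_2(y)r_2(v)\bigr],$$
with $\tau>0$ small enough that $\tau\sum_j\|\beta_j'\|_\infty\|r_j\|_\infty\le\frac12$. Each $\alpha(v,\cdot)$ is an increasing diffeomorphism of $[-1,1]$. It preserves $I_1$ and $I_2$ and is the identity elsewhere.

Suppose that $\chi$ is affine on $I_1$ and $I_2$, with slopes $m_1$ and $m_2$. Then $\chi(\alpha)=\chi(y)+\tau\sum_jm_j\beta_j(y)r_j(v)$, so $\omega\,\chi(\alpha)$ has Laplace transform
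$$T_\chi(w_1,w_2)=\tfrac12A(w_1)\hat\chi(w_2)+\tfrac\tau2\sum_{j=1}^2m_jD_j(w_1)\hat\beta_j(w_2). \tag{13}$$
This transform satisfies (9) in $w_1$.

We use four such functions: $\chi_0=1$, $\chi_1(y)=y$, a smooth $\chi_2$ with slopes $(1,0)$, and $\chi_3=\beta_3$. They are linearly independent. For $j=1,2,3$, put $\psi_j=\kappa(\chi_j-\int\chi_j(\alpha)\,\omega)$, with $\kappa>0$ small enough that $|\psi_j|\le\frac12$.

Let $(z_t)$ be the stationary hidden Markov process with the six emission densities $\omega\,(1\pm\psi_j(\alpha))$. Its chain keeps its state with probability $1/2$ and is otherwise redrawn uniformly. Then $z_t$ has density $\omega$, and the conditional density of $z_{t+1}$ given $z_t=z$ is
$$\omega(z')\Bigl[1+\tfrac16\sum_{j=1}^3\psi_j(\alpha(z))\,\psi_j(\alpha(z'))\Bigr]. \tag{14}$$

**The mixing function.** Let $y(v,\cdot)$ be the inverse of $\alpha(v,\cdot)$. Under $\omega$, the pair $(v,\alpha)$ has density $\frac12p(v)\,\partial_sy(v,s)$. This is smooth and positive. Each of its $s$-derivatives is bounded by a multiple of $p(v)$, because the $r_j$ are bounded. The conditional distribution function $H(v\mid s)$ of $v$ given $\alpha=s$ is therefore smooth, with $\partial_vH>0$.

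Let $s^{(1)}=\alpha(v,y)$, and let $s^{(2)}$ be the standard normal quantile of $H(v\mid s^{(1)})$. This defines a $C^\infty$ diffeomorphism from the strip onto $[-1,1]\times\mathbb R$. Let $f$ be its inverse.

Each emission density is $\omega$ times a function of $\alpha$, so $H$ is the conditional distribution function in every hidden state. Hence the $s_t^{(2)}$ are i.i.d. standard normal, independent of the chain and of $s^{(1)}$. So $z_t=f(s_t)$ is a SNICA signal. Condition (B0) follows from (14), since the $\psi_j$ are linearly independent and $\psi_1$ is injective.

**Proof of claim 1.** All four conditions are invariant under $J$, so it suffices to treat $z$. We have checked (B0), and Lemma 4 gives (A1$_3$).

Suppose that $\mathbb E[e^{w\cdot z_{t+1}}\mid z_t]=0$ almost surely. By (14) and linear independence, $T_{\chi_j}(w)=0$ for $j=0,\dots,3$. In (13), the cases $j=0,3$ force $A(w_1)=0$, so both $D_j(w_1)$ are nonzero. The case $j=2$ then gives $\hat\beta_1(w_2)=0$, and $j=1$ gives $\hat\beta_2(w_2)=0$. This contradicts the choice of the $\beta_j$, so (A2) holds.

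For (A3), a projection with $\eta_1=0$ is bounded and so has no Gaussian component. Otherwise rescale to $\eta_1=1$. The projection has transform $\Lambda(w)=\frac12A(w)\hat1(\eta_2w)$, where $\hat1(w)=2\sinh(w)/w$. Since $|\sinh(a+ia)|\ge|\sinh a|$, Lemma 4 gives
$$|\Lambda(a_j+ia_j)|\ge\tfrac13e^{-a_j}\Lambda(a_j)$$
for large $j$. A Gaussian component of variance $\sigma^2>0$ would bound the left side by $e^{-\sigma^2a_j^2/2}\Lambda(a_j)$. So (A3) holds.

**Proof of claim 2.** Let $\varepsilon_t=(\xi_t,0)$, where the $\xi_t$ are i.i.d. with density $p(-\,\cdot)$. Given the chain, the observations are independent, with transforms of the form $T_\chi(w_1,w_2)A(-w_1)$. By (9),
$$T_\chi(-w_1,w_2)A(w_1)=T_\chi(w_1,w_2)\,e^{2w_1^3}A(w_1)=T_\chi(w_1,w_2)A(-w_1).$$
Hence $(x_t)$ and $(Jx_t)$ have the same law.

**Proof of claim 3.** Suppose that $J\circ f+e=f\circ h$ for a vector $e$ and a map $h$ that is coordinate-wise up to permutation. Comparing ranges gives $e=(e_1,0)$. At the point $s=f^{-1}(v,y)$, the first coordinate of $h$ is $\alpha(e_1-v,y)$.

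For $y\notin I_1\cup I_2$, this coordinate equals $y$, whereas $s^{(2)}$ depends on $v$ only. So it cannot be a function of $s^{(2)}$, and we must have $\alpha(e_1-v,y)=h_1(\alpha(v,y))$. Taking $v=e_1/2$ shows that $h_1$ is the identity. Then $r_1$ and $r_2$ are both symmetric about $e_1/2$, a contradiction. ∎

### A.5 Proof of Proposition 1

Consider two models satisfying (B0) with the same law of $(z_{t_1},z_{t_2})$. Both mixing functions have the support of $z_{t_1}$ as their range, so $h=\tilde f^{-1}\circ f$ is a homeomorphism.

The conditional law of $z_{t_2}$ given $z_{t_1}=z$ has a unique weakly continuous version on this support. In either model, it takes the same value at two points exactly when their first components agree. Hence $h(s)=(h_1(s^{(1)}),h_2(s))$ with $h_1$ injective. Each $h_2(s^{(1)},\cdot)$ is a monotone homeomorphism, and by continuity its direction does not depend on $s^{(1)}$.

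The coordinates of $h(s_t)$ are independent. So for almost every $s^{(1)}$, the map $h_2(s^{(1)},\cdot)$ carries the law of $s_t^{(2)}$ to that of $\tilde s_t^{(2)}$. Only one monotone homeomorphism of a given direction does this. By continuity, $h_2$ depends on $s^{(2)}$ alone. ∎
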